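# Removing Irregular Pairs via Spectral Decay: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A regular partition describes relational data only on its regular pairs, and irregular pairs cannot be avoided in general. We determine how fast the spectrum must decay to guarantee that they can be avoided. Let $S_r$ be the sum of the $r$ largest absolute eigenvalues of a graphon. If $\liminf S_r/\sqrt{\log r}=0$, then for every $\epsilon>0$ there is an equipartition in which every pair is $\epsilon$-regular. This threshold is sharp: we construct a graphon with eigenvalues $O(1/(i\sqrt{\log i}))$, a faster decay than that of the half graph, which has no such partition for small $\epsilon$.

Above the threshold, we treat every eigenvalue envelope that satisfies a doubling condition and decays at all scales like a power greater than $1/2$ or faster. For fixed small $\epsilon$, we determine the worst-case number of classes needed to reduce the fraction of irregular pairs to $\eta$, up to a constant factor in the exponent. For trace norm at most $S\ge1$ and small $\epsilon$, the worst-case number of classes needed to remove all irregular pairs is $2^{\Theta(S^2/\epsilon^4)}$. All upper bounds are achieved by a variant of the refinement heuristic used in practice, which splits each class along at most one witness per round.

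## 1 Introduction

A basic task in network analysis is to replace a large graph by a few vertex classes and the edge densities between them. Szemerédi's regularity lemma (Szemerédi, 1978) guarantees such a summary, but it allows irregular pairs of classes, on which the density may predict nothing. This matters for inference. The community recovery guarantee of Xu, Ni and Zhu (2020) assumes a partition with no irregular pairs. They observe that the fraction of irregular pairs quickly falls to zero on highly structured random graphs, conjecture fast convergence on such graphs, and leave robustness to noise open. The underlying question is how much latent structure is needed before irregular pairs disappear.

Earlier work describes two extremes. The half graph always has irregular pairs, and for general graphs, reducing their fraction to $\eta$ takes a tower of height $\Theta(1/\eta)$ classes when $\epsilon$ is small and fixed (Conlon and Fox, 2012). Graphs that omit a fixed half graph, called stable, need no irregular pairs (Malliaris and Shelah, 2014). Stable regularity extends to real-valued functions, including inner products of bounded Hilbert space vectors (Chavarria et al., 2021), and has recent quantitative forms (Conant and Terry, 2026; Coregliano and Jeronimo, 2026). That kernels of finite trace norm need no irregular pairs can be deduced from this theory, or from the virtual continuity of such kernels (Vershik et al., 2014). Stability forbids a finite pattern, however, so it is destroyed by edge noise, and it says nothing about the range between the two extremes.

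The spectrum is insensitive to such noise, and it is a standard tool for proving the regularity lemma (Frieze and Kannan, 1999; Szegedy, 2011; Tao, 2012). Those proofs allow irregular pairs. Practical algorithms avoid tower-type growth by using one irregular pair per class in each round (Sperotto and Pelillo, 2007; Sárközy et al., 2012; Fiorucci et al., 2019). Sárközy et al. ask for theoretical guarantees for this modification.

In this paper, we locate the spectral threshold for irregular pairs and determine their decay above it. Write $\lambda_i$ for the normalized eigenvalues, ordered by absolute value, and $S_r=\sum_{i\le r}|\lambda_i|$.

- **The threshold.** If $S_r\le c\epsilon^2\sqrt{\log r}$ for a single $r\ge C\epsilon^{-4}$, then an equipartition with at most $r^{1/4}$ classes has no $\epsilon$-irregular pair. Here $c,C$ are absolute constants, and a graph must have at least $r$ vertices. This survives any noise of operator norm $r^{-1/2}$ (Corollary 1). On the other hand, some graphon with $S_r=O(\sqrt{\log r})$ has irregular pairs in every finite partition, for a fixed $\epsilon>0$ (Theorem 3). The half graph has $S_r\asymp\log r$, so it does not mark the threshold.
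- **The rate.** Consider all graphons with $|\lambda_i|\le\sigma_i$, where $\sigma$ is regular in the sense of Definition 2 and is not below the threshold. Let $r$ be the first index with $\sum_{i>r}\sigma_i^2\le\eta$. For fixed small $\epsilon$ and $\eta\to0$, the worst-case number of classes needed for an irregular fraction $\eta$ is $2^{\Theta((\sigma_1+\dots+\sigma_r)^2)}$ (Theorem 3).
- **Trace norm.** For trace norm at most $S\ge1$ and small $\epsilon$, the worst-case number of classes needed to have no irregular pair is $2^{\Theta(S^2/\epsilon^4)}$ (Theorem 2).

The upper bounds hold for one algorithm, a variant of the practical heuristic that computes no eigenvectors. The lower bounds hold for all partitions. Our construction borrows level-by-level forcing with nearly orthogonal vectors from Gowers (1997) and Conlon and Fox (2012). Kernels in which one vertex reads a coordinate of the other appear in Lovász and Szegedy (2010). The additional ingredients are a forcing step whose errors do not accumulate over infinitely many levels, and a way to spread each level over many spectral scales.

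Section 2 analyzes the algorithm. Section 3 builds the graphons that force irregular pairs. Section 4 proves the threshold and the rate. Section 5 applies the results to community detection and link prediction.

## 2 A Halving Encoder for Dense Graphs

In this section, we show that repeated halving removes irregular pairs at a speed controlled by the spectrum.

Let $(\Omega,\mu)$ be an atomless standard probability space, or a set of $n$ vertices with the uniform measure. A *kernel* is a symmetric function in $L^2(\Omega\times\Omega)$. A *graphon* is a kernel with values in $[0,1]$; for finite $\Omega$ it is a weighted graph. We order the eigenvalues of its integral operator so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, padding with zeros. For a graph, these are the adjacency eigenvalues divided by $n$. We write

$$S_r(W)=\sum_{i\le r}|\lambda_i|,\qquad \|W\|_*=\sum_i|\lambda_i|,\qquad \|W\|_{op}=|\lambda_1|.$$

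A graphon has $\sum\lambda_i^2=\|W\|_2^2\le1$, so $|\lambda_r|\le r^{-1/2}$. Logarithms are in base 2, $\mathbb E_P$ is the average over $P$, and $d(P,Q)=\mathbb E_{P\times Q}W$.

**Definition 1.** *A pair $(P,Q)$ of sets of positive measure, possibly equal, is $\epsilon$-regular if*

$$\Big|\int_{A\times B}\big(W-d(P,Q)\big)\Big|\le\epsilon\,\mu(P)\mu(Q)\qquad\text{for all }A\subset P,\ B\subset Q. \tag{1}$$

*The $\epsilon$-irregular mass of a family of disjoint classes is the sum of $\mu(P)\mu(Q)$ over its ordered $\epsilon$-irregular pairs. We let $K_W(\epsilon,\eta)$ be the least number of classes in a finite partition of $\Omega$ with $\epsilon$-irregular mass at most $\eta$, or $\infty$ if there is none.*

Thus $\eta=0$ means no irregular pairs. An $\epsilon^3$-regular pair is $\epsilon$-regular in Szemerédi's original sense, which in turn implies (1). Only the dependence on $\epsilon$ is affected by this choice of definition.

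We use two simple facts. First, if (1) holds with any constant in place of $d(P,Q)$, then the pair is $2\epsilon$-regular. Second, if $(P,Q)$ is $\epsilon$-regular, $B\subset Q$, and $x,x'$ are independent and uniform in $P$, then

$$\mathbb E\Big|\int_B\big(W(x,y)-W(x',y)\big)\,d\mu(y)\Big|\le4\epsilon\,\mu(Q). \tag{2}$$

Indeed, for $f(x)=\int_B(W(x,y)-d(P,Q))\,d\mu(y)$, applying (1) to $\{f>0\}$ and $\{f\le0\}$ gives $\mathbb E_P|f|\le2\epsilon\mu(Q)$.

**Lemma 1.** *Let $(P,Q)$ be $\epsilon$-irregular, with $|P|,|Q|$ even if $\Omega$ is finite. After possibly exchanging $P$ and $Q$, there are $B\subset Q$ and $s:P\to\{\pm1\}$ with $\mathbb E_Ps=0$ such that*

$$\mathbb E_{P\times Q}\big[s(x)1_B(y)W(x,y)\big]>\epsilon/2. \tag{3}$$

*Proof.* Let $A,B$ violate (1). Put $\alpha=\mathbb E_P1_A$, $\beta=\mathbb E_Q1_B$, $f(x)=\mathbb E_Q[1_BW(x,\cdot)]$ and $f'(y)=\mathbb E_PW(\cdot,y)$. Then

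$$\mathbb E_{P\times Q}\big[1_A1_B(W-d(P,Q))\big]=\mathbb E_P[(1_A-\alpha)f]+\alpha\,\mathbb E_Q[(1_B-\beta)f'].$$

One of the two expectations on the right exceeds $\epsilon/2$ in absolute value. The second has the same form as the first, with the classes exchanged and $P$ in the role of $B$. So assume it is the first.

Let $s=1$ on the half of $P$ where $f$ is largest and $s=-1$ on the other half. If $\theta$ is a median of $f$, then

$$\epsilon/2<|\mathbb E_P[(1_A-\alpha)(f-\theta)]|\le\mathbb E_P|f-\theta|=\mathbb E_P[sf].\qquad\square$$

> **Algorithm 1: Regular Partition via Halving**
>
> **Input:** a graphon $W$, $0<\epsilon\le1/8$, and $\eta\ge0$.
>
> If $\Omega$ is finite, let $2^h$ be the largest power of two not exceeding $\epsilon n$, and set aside $n\bmod2^h$ vertices. (If $\epsilon n<1$, or if round $h$ is reached, return the singletons.) Start with one class containing all remaining vertices.
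>
> **In round** $t=0,1,\dots$ there are $k=2^t$ classes, initially unmarked. Repeat the following $q=\lceil\epsilon k/2\rceil$ times.
>
> 1. If at most $\eta k^2$ ordered pairs of unmarked classes are $\epsilon$-irregular, **stop**. Distribute all other vertices among the unmarked classes to form an equipartition, and return it.
> 2. Otherwise draw one of these irregular pairs uniformly at random and mark its classes. Schedule one of them to be halved by the function $s$ of Lemma 1.
>
> At the end of the round, perform the scheduled splits and halve every other class arbitrarily.

**Lemma 2.** *If Algorithm 1 stops in a round with $k$ classes, it returns at most $k$ classes, each of measure at least $1/(2k)$, with $14\epsilon$-irregular mass at most $2\eta$.*

*Proof.* At most $2(q-1)<\epsilon k$ classes are marked. Each unmarked class $P$ has measure at least $(1-\epsilon)/k$. It is enlarged to a class $P'$ with

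$$\mu(P')\le\frac1{(1-\epsilon)k}+\frac\epsilon k,$$

where the last term covers rounding in the finite case. Hence $\mu(P)\ge(1-3\epsilon)\mu(P')$.

If $(P,Q)$ is $\epsilon$-regular, then $(P',Q')$ satisfies (1) with the constant $d(P,Q)$ and error $7\epsilon$, so it is $14\epsilon$-regular. The remaining pairs have mass at most $\eta\,((1-\epsilon)^{-1}+\epsilon)^2\le2\eta$. □

Now we bound the number of rounds.

**Theorem 1.** *Let $0<\epsilon\le1/8$, $S>0$ and $T=\lceil2^{10}S^2/\epsilon^4\rceil$. Suppose that the graphon $W$ is a sum of kernels*

$$W=M+R+N,\qquad\|M\|_*\le S,\qquad\|N\|_{op}\le\epsilon\,2^{-T-3}.$$

*If $\Omega$ is finite, suppose also that $n\ge2^T/\epsilon$.*

- *For $\eta>0$, Algorithm 1 stops within its first $T$ rounds with probability at least $1-2^9\|R\|_2^2/(\epsilon^2\eta)$.*
- *If $R=0$, it does so for every $\eta\ge0$, whichever pairs are drawn.*

*In that event it returns at most $2^{1024S^2/\epsilon^4}$ classes.*

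*Proof.* The spectral decomposition of $M$ gives latent features $u,v:\Omega\to\ell^2$ with

$$M(x,y)=\langle u(x),v(y)\rangle,\qquad\int\|u\|^2=\int\|v\|^2\le S.$$

We track the potential $\Phi=\sum_P\mu(P)\|\mathbb E_Pu\|^2$, which lies in $[0,S]$. Halving $P$ by a sign function $s$ produces the means $\mathbb E_Pu\pm\mathbb E_P[su]$. It therefore increases $\Phi$ by $\mu(P)\|\mathbb E_P[su]\|^2$.

Fix a round $t<T$, with $k=2^t$ classes of common measure $m\ge1/(2k)\ge2^{-T}$. Call a pair *bad* if $\mathbb E_{P\times Q}R^2>\epsilon^2/64$. There are at most $256k^2\|R\|_2^2/\epsilon^2$ bad ordered pairs. Every draw is made from more than $\eta k^2$ pairs. So for $\eta>0$, it is bad with conditional probability at most

$$\theta=256\|R\|_2^2/(\epsilon^2\eta).$$

Let $Y_t$ be the number of bad draws in round $t$ divided by $q$, with $Y_t=0$ if the round is not reached. Then $\mathbb EY_t\le\theta$.

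Consider a draw $(P,Q)$ that is not bad, with $P$ the class to be split. In (3), the contribution of $R$ is at most $\epsilon/8$, and that of $N$ is at most $\|N\|_{op}/m\le\epsilon/8$. Hence $\langle\mathbb E_P[su],\mathbb E_Q[1_Bv]\rangle\ge\epsilon/4$, and

$$\|\mathbb E_P[su]\|^2\ge\frac{\epsilon^2}{16\rho_Q},\qquad\text{where }\rho_Q=\mathbb E_Q\|v\|^2.$$

Different draws of the round involve different classes, so their values $\rho_Q$ sum to at most $S/m$. If the round is completed, it has $g=(1-Y_t)q$ such draws, and $qm\ge\epsilon/4$. By the Cauchy–Schwarz inequality, $\Phi$ increases by at least

$$\frac{m\epsilon^2}{16}\cdot\frac{g^2}{S/m}\ \ge\ \frac{\epsilon^4(1-Y_t)^2}{256\,S}.$$

If all $T$ rounds are completed, it follows that $\sum_{t<T}(1-Y_t)^2\le256S^2/\epsilon^4\le T/4$. The average of the $Y_t$ is then at least $1/2$. By Markov's inequality this has probability at most $2\theta$, and it is impossible if $R=0$. Finally, a round $t<T$ has at most $2^{T-1}$ classes. □

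Testing regularity exactly is co-NP-complete (Alon et al., 1994), but the proof uses only the witnesses that are found. On graphs, one may instead use a polynomial-time test that finds a witness or certifies $O(\epsilon)$-regularity (Alon and Naor, 2006). This changes only the constant 14.

**Corollary 1.** *Let $0<\epsilon\le1/8$ and $r\ge(32/\epsilon)^4$, with $n\ge r$ if $\Omega$ is finite. Suppose that the graphon $W$ satisfies*

$$S_r(W)\le\frac{\epsilon^2}{64}\sqrt{\log r}.$$

*Let $W'$ be any graphon with $\|W'-W\|_{op}\le r^{-1/2}$. Then Algorithm 1, run on $W'$ with $\eta=0$, returns at most $r^{1/4}$ classes. Every pair is $14\epsilon$-regular for $W'$ and $15\epsilon$-regular for $W$.*

*Proof.* Let $M$ consist of the first $r$ spectral terms of $W$. Put $R=0$, $N=W'-M$ and $S=\epsilon^2\sqrt{\log r}/64$. Then $T=\lceil\frac14\log r\rceil$, so $2^T\le2r^{1/4}$. It follows that $\|N\|_{op}\le2r^{-1/2}\le\epsilon2^{-T-3}$ and $2^T/\epsilon\le r$. Theorem 1 and Lemma 2 give the claims for $W'$.

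The returned classes have measure at least $r^{-1/4}/2$. So for $A\subset P$ and $B\subset Q$,

$$\Big|\int_{A\times B}(W-W')\Big|\le r^{-1/2}\sqrt{\mu(P)\mu(Q)}\le\frac{\epsilon}{16}\mu(P)\mu(Q). \tag{4}$$

This gives the claim for $W$. □

In particular, if $\liminf S_r(W)/\sqrt{\log r}=0$, then $K_W(\epsilon,0)<\infty$ for every $\epsilon>0$.

Using a single witness per class also keeps the guarantee of the full regularity lemma.

**Corollary 2.** *Let $W$ be any graphon, $0<\epsilon\le1/8$ and $0<\eta\le1$. With probability at least $1/2$, Algorithm 1 returns an equipartition with $14\epsilon$-irregular mass at most $2\eta$, whose number of classes is at most a tower of height $O(1/(\epsilon^2\eta))$.*

*Proof.* Put $r_0=1$, $T_j=\lceil2^{10}r_j/\epsilon^4\rceil$ and $r_{j+1}=\lceil4^{T_j+3}/\epsilon^2\rceil$. For some $j<\lceil2^{10}/(\epsilon^2\eta)\rceil$, we have $\sum_{r_j<i\le r_{j+1}}\lambda_i^2\le2^{-10}\epsilon^2\eta$. Cut the spectral decomposition at $r_j$ and $r_{j+1}$ into $M,R,N$, and apply Theorem 1 with $S=\sqrt{r_j}$. If $n<2^{T_j}/\epsilon$, the bound on the number of classes is trivial. □

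In short, the features never enter the algorithm, but their class-wise means control how long it runs.

## 3 Forcing Irregular Pairs via Latent Codes

In this section, we construct graphons for which no partition does substantially better than Algorithm 1. Each vertex carries a sequence of increasingly detailed labels. The edges are arranged so that resolving the labels of one level exposes irregularity at the next.

Fix powers of two $256\le d_0<d_1<\cdots$ and integers $0<m_1<m_2<\cdots$. Put $n_\ell=d_{\ell-1}/128$, and assume that

$$m_\ell\le n_\ell\quad\text{and}\quad d_1d_2\cdots d_\ell\le2^{n_\ell}\qquad\text{for all }\ell\ge1. \tag{5}$$

A vertex $x$ consists of the following independent, uniformly distributed data:

- an infinite binary string $\omega(x)$;
- an *address* $j_\ell(x)\in\{1,\dots,d_\ell\}$ for each $\ell\ge1$;
- a *sign* $\zeta_\ell(x)\in\{\pm1\}$ for each $\ell\ge1$.

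A *block of length $m$* is the set of vertices with prescribed first $m$ bits. Any two blocks are nested or disjoint. Let $t(x,y)$ be the length of the longest common prefix of $\omega(x)$ and $\omega(y)$.

The *label* $\kappa_\ell(x)$ consists of the first $n_\ell$ bits of $\omega(x)$ together with $j_1(x),\dots,j_\ell(x)$. It takes at most $4^{n_\ell}$ values, each on a set of measure at most $2^{-n_\ell}$. Also, $\kappa_{\ell+1}$ determines $\kappa_\ell$.

In this section, the inner product on $\mathbb R^d$ is normalized so that $\langle z,z\rangle=1$ for $z\in\{\pm1\}^d$.

**Lemma 3.** *For even $d\ge256$, there are at least $2^{d/64}$ vectors in $\{\pm1\}^d$, each with coordinate sum zero, whose pairwise inner products have absolute value at most $1/4$.*

*Proof.* Take a maximal family in $\{\pm1\}^{d/2}$ with the inner product property. By Hoeffding's inequality, each member excludes a fraction at most $2e^{-d/64}$ of the cube. So there are at least $e^{d/64}/2\ge2^{d/64}$ members. Replace each member $z$ by $(z,-z)$. □

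Since $4^{n_{\ell+1}}=2^{d_\ell/64}$, we can assign distinct such vectors in $\{\pm1\}^{d_\ell}$ to the values of $\kappa_{\ell+1}$. Let $z_\ell(x)$ be the vector assigned to $\kappa_{\ell+1}(x)$, multiplied by $\zeta_\ell(x)$. Define

$$g_\ell(x,y)=\tfrac12\Big(z_\ell(x)[j_\ell(y)]+z_\ell(y)[j_\ell(x)]\Big),$$

where $z[j]$ is the $j$th coordinate. This kernel takes values in $[-1,1]$ and has rank at most $2d_\ell$.

Let $N_1$ be the number of values of $\kappa_1$, and put $\xi(x)=i/N_1$ when $\kappa_1(x)$ is the $i$th value. Given nonnegative weight functions $w_\ell$ with $\sum_\ell w_\ell(t)\le1$ for all $t$, define

$$F(x,y)=\sum_{\ell\ge1}w_\ell(t(x,y))\,g_\ell(x,y),\qquad U(x,y)=\frac{1+\xi(x)+\xi(y)+F(x,y)}4.$$

Then $U$ is a graphon.

Let $I$ be any block, let $x$ be any vertex, and let $z\in\{\pm1\}^{d_\ell}$ have coordinate sum zero. We have

$$\mathbb E_{y\in I}F(x,y)=0,\qquad\mathbb E_{y\in I}\big[F(x,y)\,z[j_\ell(y)]\big]=\tfrac12\langle z_\ell(x),z\rangle\ \mathbb E_{y\in I}\,w_\ell(t(x,y)). \tag{6}$$

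To see this, note that the string, addresses and signs of $y$ remain independent given $y\in I$. Every term containing some $z_i(y)$ has mean zero because of the sign $\zeta_i(y)$. In the other terms, averaging over an address that occurs only once gives zero, because the vectors have coordinate sum zero.

**Lemma 4.** *Let $c_0=10^{-7}/N_1$ and $L\ge1$, and suppose that $w_\ell(m_\ell)=1$ for all $\ell\le L$. Consider a finite family of disjoint classes that covers all but measure $c_0$ of $\Omega$. If its $c_0$-irregular mass for $U$ is at most $c_0^2\,2^{-m_L}$, then it has at least $2^{d_L/128-1}$ classes.*

*Proof.* Call a class *typical* if its irregular partners have total measure at most $c_02^{-m_L}$. By Markov's inequality, the other classes have total measure at most $c_0$. Put $\delta=10^{-3}$. Call a class *$\ell$-pure* if $\kappa_\ell$ is constant on at least a fraction $1-\delta$ of it.

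*Claim 1: every typical class $P$ is $1$-pure.*

By (6), the degree $\deg(x)=\int U(x,y)\,d\mu(y)$ equals $\xi(x)/4$ plus a constant. Let $x,x'$ be independent and uniform in $P$. Sum (2) over the regular partners of $P$, and bound the rest of $\Omega$ trivially. This gives $\mathbb E|\deg x-\deg x'|\le6c_0$.

Different values of $\kappa_1$ give degrees at least $1/(4N_1)$ apart. Hence $\kappa_1(x)\ne\kappa_1(x')$ with probability at most $24N_1c_0\le\delta$, which proves the claim.

The *depth* of a typical class $P$ is the largest $\ell\le L+1$ for which it is $\ell$-pure. Its *core* $P^\circ$ is the subset on which this $\kappa_\ell$ takes its majority value. Let $Z$ be the complement of the union of the cores, so $\mu(Z)\le\delta+2c_0\le2\delta$.

Call a block *spoiled* if $Z$ occupies at least $1/100$ of it. The maximal spoiled blocks are disjoint. So the union of all spoiled blocks has measure at most $100\mu(Z)\le1/5$.

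*Claim 2: every core of depth $\ell\le L$ lies in a spoiled block of length at most $m_\ell$.*

Take a counterexample $P^\circ$ of least depth $\ell$. Since $m_\ell\le n_\ell$, it lies in a block $I$ of length $m_\ell$. No block containing $I$ is spoiled.

By minimality, each core of smaller depth lies in a shorter spoiled block. That block cannot contain $I$, so it is disjoint from $I$. Thus every core that meets $I$ has depth at least $\ell$. Such a core lies inside $I$, and $j_\ell$ is constant on it.

Let $\mathcal Q$ be the set of typical classes $Q\ne P$ such that $Q^\circ\subset I$ and $(P,Q)$ is regular. The part of $I$ outside their cores is covered by $Z$, the irregular partners of $P$, and $P^\circ$. Its relative measure in $I$ is therefore at most

$$\frac1{100}+c_0+\frac1{d_\ell}\le\frac1{50}. \tag{7}$$

Define

$$\Gamma(x,x')=\frac1{\mu(I)}\sum_{Q\in\mathcal Q}\Big|\int_{Q^\circ}\big(U(x,y)-U(x',y)\big)\,d\mu(y)\Big|.$$

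We have $\sum_{Q\in\mathcal Q}\mu(Q)\le2\mu(I)$. So (2) gives $\mathbb E\,\Gamma(x,x')\le8c_0$ for independent uniform $x,x'\in P$.

Now let $x\in P^\circ$, and let $x'$ be any vertex of $\Omega$ with $\kappa_{\ell+1}(x')\ne\kappa_{\ell+1}(x)$. Put $z=z_\ell(x)$, so that $|\langle z_\ell(x'),z\rangle|\le1/4$. Half of the vertices $y\in I$ have $t(x,y)=m_\ell$, so $\mathbb E_{y\in I}w_\ell(t(x,y))\ge1/2$. By (6),

$$\mathbb E_{y\in I}\Big[\big(U(x,y)-U(x',y)\big)\,z[j_\ell(y)]\Big]\ge\frac18\Big(\frac12-\frac14\Big)=\frac1{32}.$$

Here the terms $\xi(y)$ cancel, and $\xi(x)-\xi(x')$ contributes nothing because $z$ has sum zero. The factor $z[j_\ell(y)]$ is constant on each $Q^\circ$. Together with (7), this gives

$$\Gamma(x,x')\ge\frac1{32}-\frac1{50}>\frac1{100}.$$

Consequently, for independent uniform $x,x'\in P$,

$$\mathbb P\big\{x\in P^\circ,\ \kappa_{\ell+1}(x')\ne\kappa_{\ell+1}(x)\big\}\le800c_0.$$

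Some $x\in P^\circ$ therefore shares its label $\kappa_{\ell+1}$ with all but a fraction $1600c_0\le\delta$ of the whole class $P$. So $P$ is $(\ell+1)$-pure, contradicting the definition of its depth. This proves Claim 2.

The cores of depth $L+1$ now cover measure at least $1-2\delta-1/5>1/2$. Each has measure at most $2^{-n_{L+1}}=2^{-d_L/128}$, and the lemma follows. □

It is essential that $x'$ may lie outside the core. Each step measures the impurity of the whole class afresh, so the errors do not add up over the levels.

The pair $(P,P)$ is used only in Claim 1. If such pairs are ignored, the lemma remains true for classes of measure at most $c_0$, with $7c_0$ in place of $6c_0$ in that claim.

We can now show that Theorem 1 is optimal in both $S$ and $\epsilon$.

**Theorem 2.** *There are absolute constants $c,C,\epsilon_0>0$ such that, for all $S\ge1$ and $0<\epsilon\le\epsilon_0$,*

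$$2^{cS^2/\epsilon^4}\le\sup\{K_W(\epsilon,0):W\text{ a graphon with }\|W\|_*\le S\}\le2^{CS^2/\epsilon^4}.$$

*Proof.* For the upper bound, apply Theorem 1 with $M=W$ and accuracy $\epsilon/14$. A graph too small for that theorem can be partitioned into singletons.

For the lower bound, take $d_\ell=2^{11}4^\ell$ and $m_\ell=\ell$, which satisfy (5). Let $w_\ell(t)=1_{\{t=\ell\}}$ for $\ell\le L$, and $w_\ell=0$ for $\ell>L$. The constant $c_0$ of Lemma 4 is then absolute.

The kernel $1_{\{t=\ell\}}g_\ell$ has rank at most $2^{\ell+2}d_\ell$ and $L^2$ norm at most $2^{-(\ell+1)/2}$. Its trace norm is thus at most $\sqrt{2d_\ell}=2^{\ell+6}$. Summing over $\ell$ and adding the rank two term gives $\|U\|_*\le2^{L+6}$.

Put $\nu=8\epsilon/c_0$, which is at most $1/16$ for small $\epsilon$. Rescale $\Omega$ to have measure $\nu$, and adjoin an atomless set $\Omega'$ of measure $1-\nu$. Let $W=\nu U$ on $\Omega\times\Omega$, let $W=1$ between $\Omega$ and $\Omega'$, and let $W=0$ on $\Omega'\times\Omega'$. Then

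$$\|W\|_*\le2\sqrt\nu+\nu^22^{L+6}.$$

Choose the largest $L$ with $\nu^22^{L+6}\le S/2$. Then $L\ge1$, $\|W\|_*\le S$ and $2^L\ge S/(2^8\nu^2)$.

Consider a partition with no $\epsilon$-irregular pair for $W$. Degrees on $\Omega$ exceed degrees on $\Omega'$ by at least $1/2$. If a fraction $\alpha$ of a class lies in $\Omega$, then summing (2) over all partners gives $\alpha(1-\alpha)\le4\epsilon$. Hence $\alpha\le8\epsilon$ or $\alpha\ge1/2$.

Classes of the first kind cover at most a fraction $8\epsilon/\nu=c_0$ of $\Omega$. Intersect the classes of the second kind with $\Omega$. All resulting pairs are $8\epsilon$-regular for $\nu U$, hence $c_0$-regular for $U$. By Lemma 4 there are at least $2^{16\cdot4^L-1}\ge2^{cS^2/\epsilon^4}$ classes. □

## 4 Spectral Decay and Irregular Pairs

In this section, we choose the weights $w_\ell$ so that $U$ has a prescribed eigenvalue decay. This yields the threshold and the rate.

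**Definition 2.** *A positive nonincreasing sequence $\sigma$ is admissible if there are $a\in(1/2,1)$ and $D\ge1$ such that*

$$\sigma_i\le D\sigma_{2i}\quad\text{and}\quad\sigma_j\le D(i/j)^a\sigma_i\qquad\text{for all }j\ge i\ge1.$$

*We write $S_r(\sigma)=\sum_{i\le r}\sigma_i$ and $\tau_r=\sum_{i>r}\sigma_i^2$. We let $r(\eta)$ be the least $r\ge1$ with $\tau_r\le\eta$. Finally, $K_\sigma(\epsilon,\eta)$ is the supremum of $K_W(\epsilon,\eta)$ over all graphons with $|\lambda_i(W)|\le\sigma_i$ for every $i$.*

Every sequence $i^{-\alpha}(\log i)^\gamma$ with $\alpha>1/2$ is admissible after changing finitely many terms. In this section, $c$ and $C$ denote positive constants depending only on $\sigma$, and $S_r$ means $S_r(\sigma)$.

**Lemma 5.** *For admissible $\sigma$ and integers $r\ge1$, $b\ge2$,*

$$S_{br}\le Cb^{1-a}S_r,\qquad\tau_{br}\le Cb^{1-2a}\tau_r,\qquad\sum_{i\ge r}\sigma_i^2\le CS_r^2/r.$$

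*Proof.* For the first and third bounds, sum $\sigma_j\le D(r/j)^a\sigma_r$ or its square, and use $r\sigma_r\le S_r$. For the second, fix $i>r$. Each of the $b$ indices $j\in(b(i-1),bi]$ satisfies $j\ge bi/2$, so $\sigma_j\le D(2/b)^a\sigma_i$. Square and sum. □

A level with $d$ addresses costs trace norm of order $\sqrt d$. Placing this whole cost at one rank would violate a slowly varying bound such as $1/(i\sqrt{\log i})$. We therefore switch each level on gradually, over many block lengths.

**Lemma 6.** *Let $\sigma$ be admissible, with $S_r\ge c\sqrt{\log r}$ for all $r$. The parameters in Section 3 can be chosen so that $w_\ell(m_\ell)=1$ for every $\ell$ and $|\lambda_i(U)|\le C\sigma_i$ for every $i$. Moreover, there are constants $H,\Lambda$ and integers $0=p_0<p_1<\cdots$ with*

$$d_\ell=\Lambda H^{2\ell},\qquad2^{m_\ell}=2^{p_\ell}H^{-2\ell},\qquad\sigma_1H^\ell\le S_{2^{p_\ell}}<2\sigma_1H^\ell. \tag{8}$$

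*Proof.* *The levels.* Put $A_p=S_{2^p}$ and $H=2^\beta$, with an integer $\beta\ge2$ to be chosen. Let $p_\ell$ be the least $p\ge0$ with $A_p\ge\sigma_1H^\ell$. Since $A_p\le2A_{p-1}$, the last part of (8) holds. Lemma 5 then gives

$$H/2\le A_{p_\ell}/A_{p_{\ell-1}}\le C\,2^{(1-a)(p_\ell-p_{\ell-1})}.$$

As $1-a<1/2$, we can fix $\beta$ so large that $p_\ell-p_{\ell-1}>2\beta$ for all $\ell$. Then $m_\ell=p_\ell-2\beta\ell$ is strictly increasing, with $m_0=0$.

The hypothesis on $S_r$ gives $m_\ell\le p_\ell\le CA_{p_\ell}^2\le CH^{2\ell}$. Hence (5) holds for $d_\ell=\Lambda H^{2\ell}$, once $\Lambda$ is a sufficiently large power of two.

*The weights.* For $p_{\ell-1}<p\le p_\ell$, define

$$\Delta_p=\frac{A_p-A_{p-1}}{A_{p_\ell}-A_{p_{\ell-1}}},\qquad s_p=\max\{p-2\beta\ell,\ m_{\ell-1}+1\}.$$

Then $m_{\ell-1}<s_p\le m_\ell$ and $p-2\beta\ell\le s_p\le p-2\beta(\ell-1)$. The function

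$$\varphi_\ell(t)=\sum_{p_{\ell-1}<p\le p_\ell}\Delta_p1_{\{t\ge s_p\}}$$

is nondecreasing, vanishes for $t\le m_{\ell-1}$, and equals 1 for $t\ge m_\ell$. So the weights $w_\ell=\varphi_\ell-\varphi_{\ell+1}$ are nonnegative, have sum at most 1, and satisfy $w_\ell(m_\ell)=1$.

Put $g_0=0$. Summation by parts gives $F=\sum_{p\ge1}F_p$ almost everywhere, where

$$F_p=\Delta_p\,1_{\{t\ge s_p\}}\,(g_\ell-g_{\ell-1})\qquad\text{for }p_{\ell-1}<p\le p_\ell.$$

*The spectrum.* The set $\{t\ge s\}$ is a union of $2^s$ products of blocks and has measure $2^{-s}$. Therefore

$$\operatorname{rank}F_p\le2^{s_p}\cdot4d_\ell\le4\Lambda H^22^p,\qquad\|F_p\|_2\le2\Delta_p2^{-p/2}H^\ell.$$

The numerator of $\Delta_p$ is at most $2^{p-1}\sigma_{2^{p-1}}$, and its denominator is at least $\sigma_1H^\ell/2$. Thus $\|F_p\|_2\le C2^{p/2}\sigma_{2^{p-1}}$. Since $a>1/2$, for every $q\ge0$ we obtain

$$\sum_{p>q}\|F_p\|_2\le C\,2^{q/2}\sigma_{2^q}.$$

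So $U$ is within $L^2$ distance $C2^{q/2}\sigma_{2^q}$ of a kernel of rank at most $C_12^q$, for an integer constant $C_1$. By the Eckart–Young theorem,

$$\sum_{i>C_12^q}\lambda_i(U)^2\le C\,2^q\sigma_{2^q}^2.$$

Hence $|\lambda_i(U)|\le C\sigma_{2^q}$ whenever $i\ge(C_1+1)2^q$. For given $i>C_1$, take the largest such $q$. The doubling condition gives $\sigma_{2^q}\le C\sigma_i$. The indices $i\le C_1$ are covered by increasing $C$. □

We now state the main result.

**Theorem 3.** *Let $\sigma$ be admissible.*

1. *If $\liminf_rS_r(\sigma)/\sqrt{\log r}=0$, then $K_\sigma(\epsilon,0)<\infty$ for every $\epsilon>0$.*
2. *Otherwise, there are $\epsilon_0,\eta_0>0$ and a single graphon $W$ with $|\lambda_i(W)|\le\sigma_i$ for all $i$, such that every finite partition has an $\epsilon_0$-irregular pair. Moreover, for $0<\epsilon\le\epsilon_0$ and $0<\eta\le\eta_0$,*

$$c\,S_{r(\eta)}(\sigma)^2\ \le\ \log K_W(\epsilon,\eta)\ \le\ \log K_\sigma(\epsilon,\eta)\ \le\ C_\epsilon\,S_{r(\eta)}(\sigma)^2.$$

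*Here $c$ depends only on $\sigma$, and $C_\epsilon$ only on $\sigma$ and $\epsilon$. The upper bounds are achieved by equipartitions from Algorithm 1, with probability at least $1/2$ in the second case.*

*Proof.* For the first statement, apply Corollary 1 with accuracy $\min\{\epsilon/14,1/8\}$, choosing $r$ along a subsequence on which the ratio tends to zero. The same $r$ works for the whole class. Graphs with fewer than $r$ vertices need fewer than $r$ classes.

For the second, write $r=r(\eta)$.

*Upper bound.* Put $\epsilon'=\epsilon/14$. By Lemma 5, there is an integer $b$, depending only on $\sigma$ and $\epsilon$, with $\tau_{br}\le2^{-11}\epsilon'^2\eta$. Given a graphon in the class, let $M$ consist of its first $br$ spectral terms. Let $R$ be the remainder and $N=0$.

Apply Theorem 1 with parameters $\epsilon'$, $\eta/2$ and $S=bS_r$. With probability at least $1/2$, the algorithm returns at most $2^{C_\epsilon S_r^2}$ classes with $\epsilon$-irregular mass at most $\eta$. A graph too small for Theorem 1 has at most this many vertices.

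*Lower bound.* The hypothesis implies $S_r\ge c\sqrt{\log r}$ for all $r$. Take $U$ from Lemma 6, and let $C_2\ge1$ be the constant in its eigenvalue bound. Put $W=U/C_2$ and $\epsilon_0=c_0/C_2$. Then $|\lambda_i(W)|\le\sigma_i$, and an $\epsilon_0$-regular pair for $W$ is $c_0$-regular for $U$. Lemma 4 applies for every $L$, so no finite partition is free of $\epsilon_0$-irregular pairs.

Let $\ell$ be the largest index with $2^{p_\ell}\le r$. It tends to infinity as $\eta\to0$. By (8), $S_r\le2\sigma_1H^{\ell+1}$. The minimality of $r$, Lemma 5 and (8) give

$$\eta<\sum_{i\ge r}\sigma_i^2\le\frac{CS_r^2}r\le CH^{2\ell}2^{-p_\ell}=C\,2^{-m_\ell}.$$

The $m_\ell$ are strictly increasing integers. So there is a constant $\ell_0$ such that $L=\ell-\ell_0$ satisfies $\eta\le c_0^22^{-m_L}$. For small $\eta$, Lemma 4 yields

$$\log K_W(\epsilon,\eta)\ge\frac{\Lambda H^{2L}}{128}-1\ge cS_r^2.\qquad\square$$

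The table lists the resulting worst-case sizes, for fixed small $\epsilon$ and $\eta\to0$.

| Bound on the $i$th eigenvalue | Classes needed for irregular mass $\eta$ |
|---|---|
| $o\big(1/(i\sqrt{\log i})\big)$ | bounded, even for $\eta=0$ |
| $1/(i\sqrt{\log i})$ | $\eta^{-\Theta(1)}$ |
| $(\log i)^{\gamma-1}/i$, with $\gamma>1/2$ | $2^{\Theta((\log1/\eta)^{2\gamma})}$ |
| $i^{-\alpha}$, with $1/2<\alpha<1$ | $2^{\Theta(\eta^{-(2-2\alpha)/(2\alpha-1)})}$ |
| none (Conlon and Fox, 2012; equipartitions) | tower of height $\Theta(1/\eta)$ |

The half graph $1_{\{x+y\le1\}}$ on $[0,1]$ has $|\lambda_i|=2/((2i-1)\pi)$ and needs only $O(1/\eta)$ classes. The worst graphon with this decay needs $2^{\Theta(\log^2(1/\eta))}$.

## 5 Community Detection and Link Prediction

In this section, we pass from a model to a noisy sample from it.

Draw $x_1,x_2,\dots$ independently from an atomless space $(\Omega,\mu)$. Let $\Pi_n=(W(x_i,x_j))_{i,j\le n}$. Let $G_n$ be the random graph in which distinct $i,j$ are joined independently with probability $W(x_i,x_j)$. The cut norm of a kernel is $\|V\|_\square=\sup_{A,B}|\int_{A\times B}V|$.

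We use the following standard facts (Lovász, 2012, Lemma 8.12 and Chapters 10–11).

- If $|V|\le1$, then $\|V\|_{op}^4\le4\|V\|_\square$.
- Almost surely, $\|G_n-\Pi_n\|_\square\to0$, and both sequences converge to $W$ in cut distance.
- Convergence in cut distance implies convergence of $S_r$ for each fixed $r$.

**Corollary 3.** *Suppose that $\liminf S_r(W)/\sqrt{\log r}=0$, and let $0<\epsilon\le1/8$. There are $K,\gamma>0$, depending only on $W$ and $\epsilon$, such that almost surely the following holds for all large $n$. Run Algorithm 1 with $\eta=0$ on any graph $G'$ with $\|G'-G_n\|_\square\le\gamma$. It returns at most $K$ classes, and every pair $(P,Q)$ is $15\epsilon$-regular for $\Pi_n$. Moreover, for all $A\subset P$ and $B\subset Q$,*

$$\Big|\sum_{i\in A,\,j\in B}W(x_i,x_j)-d_{G'}(P,Q)\,|A||B|\Big|\le15\epsilon\,|P||Q|.$$

*Proof.* Choose $r\ge(32/\epsilon)^4$ with $S_r(W)<\epsilon^2\sqrt{\log r}/64$. Put $K=r^{1/4}$ and $\gamma=1/(8r^2)$. For large $n$, the matrix $\Pi_n$ satisfies the same eigenvalue bound, and $\|G'-\Pi_n\|_{op}\le r^{-1/2}$. Apply Corollary 1 and (4). □

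Thus the observed densities predict expected link counts inside every pair of classes, even after adversarial noise of small cut norm.

For example, let $W(x,y)=\langle u(x),u(y)\rangle$ be a graphon with $\|u\|\le1$. This includes the kernels $\exp(-\sum_k\theta_k(x_k-y_k)^2)$ with $\theta_k\ge0$. Then $\|W\|_*\le1$, and the proof gives $K=2^{O(\epsilon^{-4})}$, whatever the dimension and distribution of the features.

For block models, we obtain a purity guarantee of the kind in Xu et al. (2020) without assuming that a suitable partition has been supplied.

**Corollary 4.** *Let $W$ be a fixed stochastic block model with $k_0\ge2$ communities, positive proportions $\pi_c$, and symmetric probability matrix $(W_{ab})$. Suppose that*

$$\rho=\min_{a\ne b}\sum_c\pi_c|W_{ac}-W_{bc}|>0.$$

*In the setting of Corollary 3, for large $n$, every returned class has all but a fraction $61k_0\epsilon/\rho$ of its vertices in one community.*

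*Proof.* The model has finite rank, so Corollary 3 applies. Fix a class $P$. Apply (2) to $\Pi_n$, taking $B$ to be the part of a class $Q$ in community $c$, and sum over $Q$ and $c$.

Let $a,b$ be the communities of two independent uniform vertices of $P$, and let $\hat\pi_c$ be the sample proportions. We obtain

$$\mathbb E\sum_c\hat\pi_c|W_{ac}-W_{bc}|\le60k_0\epsilon.$$

Since $\hat\pi\to\pi$, for large $n$ we have $\mathbb P\{a\ne b\}\le61k_0\epsilon/\rho$. The largest community share in $P$ is at least $\mathbb P\{a=b\}$. □

The threshold is also sharp for sample graphs. Take $W$ from the second part of Theorem 3, and fix $k$. Almost surely, for large $n$, every equipartition of $G_n$ into at most $k$ classes has an $\epsilon_0/2$-irregular pair. Indeed, represent the vertices by cells of $\Omega$ of measure $1/n$, so that $\|G_n-W\|_\square\to0$. The regularity parameter of each pair then changes by at most $8k^2\|G_n-W\|_\square$. A partition without such a pair would contradict Theorem 3.

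## 6 Conclusion

We have identified $\sqrt{\log r}$ as the critical growth of the sum of the $r$ largest absolute eigenvalues for regular partitions without irregular pairs.

In Section 2, we showed that halving along one witness per class removes all irregular pairs below this threshold, even under noise of small operator norm. The same algorithm converges on every graph when a positive irregular mass is allowed. This proves a precise form of the fast convergence conjectured by Xu et al. (2020), for Algorithm 1. We have not analyzed the exact splitting rules of the earlier implementations.

In Sections 3 and 4, we proved that these bounds are optimal in the worst case, up to constants in the exponent, for trace norm balls and for admissible eigenvalue envelopes. The spectral condition is sufficient for each graphon and sharp for these classes. We do not claim that it is necessary for an individual graphon.

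In Section 5, we derived guarantees for link prediction on every pair of classes and for community detection in every class. It remains open to find the exact rate for square-summable envelopes that are not admissible, such as $i^{-1/2}(\log i)^{-1}$.
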